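# Uniqueness and Number of Charging-and-Driving Equilibria under Nonmonotone Average-Cost Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electric Vehicles (EV) that pay the average cost of electricity interact through this price as well as through road congestion. Sohet, Hayel, Beaude and Jeandin showed that the Wardrop Equilibrium (WE) of the resulting game is unique when the price increases with the charging need. This paper removes that hypothesis. It allows any network, strictly increasing travel times, strictly convex differentiable electricity costs and several EV fleets. Equilibria are distinguished by total arc flows and charging needs. Let $\Delta_j$ be the amount by which the price of fleet $j$ falls over its feasible needs. If Gasoline Vehicles (GV) are present, the WE is unique for all class-dependent tolls exactly when every $\Delta_j$ is zero. If the prices receive independent uniform offsets of widths $w_j$, the expected number of equilibria is at most $\prod_j(1+2\Delta_j/w_j)$, and two parallel roads attain this bound. Finally, every load profile whose price is not increasing admits toll-free networks with exponentially many equilibria. For each such profile, deciding uniqueness is coNP-hard when electricity costs are quadratic, the data are rational and the congestion exponent is an integer.

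## I. Introduction

### A. Motivation

An operator who designs a toll needs to know which traffic pattern will follow. With EV, the pattern depends on the charging price, which in turn depends on the distance driven. Sohet, Hayel, Beaude and Jeandin [1] modeled this loop as a nonseparable congestion game. Their main result [1, Prop. 4] is that a WE exists, and that it is unique if the charging unit price is increasing.

This hypothesis often fails. Charging is scheduled in the cheapest hours, so additional EV consumption can lower the average cost of electricity. On the Texan data of [1], with two time slots, the hypothesis holds on only 34% of the days. For the other days, three questions remain. When is the WE still unique? How often is it not unique, and how many equilibria are there? Can uniqueness be tested on a given instance?

### B. Game theory design

The game is that of [1], with two additions. There may be several EV fleets, each with its own aggregator, and each charging price may be shifted by a constant *offset*, such as a tax or a flat wholesale component. The entities are:

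- the drivers, who choose paths of least total cost;
- the aggregators, who schedule charging and bill the average cost of electricity;
- the transportation operator, who sets tolls that may depend on the vehicle class.

One fleet with zero offset gives back the model of [1].

### C. Related works

The closest work after [1] is its sequel [2]. It proves uniqueness of total arc flows and charging needs with several charging hubs, using marginal-cost prices, which are increasing. Recent uniqueness results for mixed traffic [3] and for the choice of charging stations [4] also concern monotone costs. In a bottleneck model with two transport modes, average-cost pricing is known to produce three equilibria [5]. We know of no earlier bound on the number of equilibria of the game of [1] when the price is not monotone.

Generic finiteness and oddness of equilibrium sets are classical [6], [7]. Averaging a number of solutions through a Jacobian is the idea of the Kac–Rice formula [8], and random perturbations of low-rank nonconvex problems are studied in [9]. Our count uses the parametrization of subdifferentials due to Minty [10] and Moreau [11]. The step added here is a comparison with a game in which the decreasing part of each price is reflected.

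On the negative side, rank-one interactions can make quadratic programming hard [12] and can give bimatrix games exponentially many equilibria [13]. The response of traffic to an exogenous price can also have exponentially many regimes [14]. Our construction uses the counting gadgets of Disser and Skutella [15], who build on Zadeh [16], and their encoding of PARTITION by two opposite gadgets. We embed these gadgets in a road network without hard capacities and align them with a prescribed charging price.

This paper makes three contributions.

1. **An exact criterion** (Prop. 4). On each network carrying some GV, the WE is unique for all class-dependent tolls if and only if no price drops over its feasible needs. This condition is weaker than the one in [1], and it is checked by shortest path computations.
2. **A sharp bound with no monotonicity assumption** (Props. 5 and 6). The number of equilibria, averaged over offsets, is bounded in terms of the price drops, whatever the size of the network. With one fleet, the offsets that give several equilibria have total length at most the price drop.
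3. **A worst case for every nonmonotone price** (Prop. 9). Whenever the hypothesis of [1] fails, there are toll-free networks with $O(q)$ arcs and more than $2^q$ equilibria. With quadratic electricity costs, rational data and an integer congestion exponent, deciding uniqueness is then coNP-hard.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $f_{r,s}$, $x_{a,s}$, $x_a$ | Path flow, class arc flow, total arc flow |
| $L_j\in[L_j^-,L_j^+]$ | Charging need of fleet $j$ and its feasible range |
| $\lambda_j$, $\theta_j$ | Charging unit price and offset |
| $L_j^\dagger$, $\Delta_j$ | Turning point and drop of $\lambda_j$ |
| $\mathcal B$, $R$ | Beckmann's function, reduced driving potential |
| $N(\boldsymbol\theta)$ | Number of equilibrium states |

Sec. II describes the game and Sec. III the charging price. Sec. IV contains the equilibrium results, which are illustrated in Sec. V. Sec. VI concludes.

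## II. A nonseparable routing game with several fleets

The network is a finite directed graph with arc set $\mathcal A$ and lengths $l_a>0$. Parallel arcs are allowed. Each Origin-Destination (O-D) pair $k$ has a demand $D_k>0$, with $\sum_kD_k=1$, and a nonempty set $\mathcal R_k$ of simple paths. The length of path $r$ is $l_r$.

The classes are the GV, with index $g$, and the EV fleets $j=1,\dots,J$. Their shares $X_g\ge0$ and $X_j>0$ sum to one. A flow $\mathbf f\ge0$ is feasible if $\sum_{r\in\mathcal R_k}f_{r,s}=X_sD_k$ for all pairs $k$ and classes $s$. It induces arc flows $x_{a,s}$, total flows $x_a=\sum_sx_{a,s}$ and charging needs

$$L_j=m_j\sum_a l_ax_{a,j},$$

where $m_s>0$ is the consumption of class $s$ per unit of distance. The vector $\mathbf L$ ranges over the box $Q=\prod_j[L_j^-,L_j^+]$, where

$$L_j^-=m_jX_j\sum_kD_k\min_{r\in\mathcal R_k}l_r>0,\qquad L_j^+=m_jX_j\sum_kD_k\max_{r\in\mathcal R_k}l_r .$$

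The cost of path $r$ for class $s$ is

$$c_{r,s}=\sum_{a\in r}\big(\tau d_a(x_a)+t_{a,s}+l_am_sp_s\big).\tag{1}$$

Here $\tau>0$ is the value of time and $t_{a,s}\ge0$ is a toll. The fuel price $p_g=\lambda_g$ is constant. Fleet $j$ pays $p_j=\lambda_j(L_j)+\theta_j$, where $\theta_j\in\mathbb R$ is its offset.

Travel times $d_a$ are continuous and strictly increasing. The networks constructed below use only the Bureau of Public Roads (BPR) functions of [1],

$$d_a(x)=d_a^0\big[1+\alpha(x/C_a)^\beta\big],$$

with common parameters $\alpha>0$ and $\beta>1$.

## III. Charging price: turning point and price drop

The fleet index is omitted in this section. Each time slot $t=1,\dots,T$ has a nonflexible load $\ell_{0,t}\ge0$ and a strictly convex $C^1$ cost $E_t$ on $[0,\infty)$. This includes the costs $\eta_t\ell^n$ of [1]. Assume $A=\sum_t\ell_{0,t}>0$. The optimal cost of the aggregator and its unit price are

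$$\mathcal V(L)=\min\Big\{\sum_tE_t(\ell_t):\ \ell_t\ge\ell_{0,t},\ \sum_t\ell_t=L+A\Big\},\qquad \lambda(L)=\frac{\mathcal V(L)}{L+A}.$$

Note that adding $\theta\ell$ to every $E_t(\ell)$ adds the offset $\theta$ to $\lambda$. The *price drop* is

$$\Delta=\lambda(L^-)-\min_{[L^-,L^+]}\lambda .$$

**Proposition 1.** *The price $\lambda$ is $C^1$ on $(0,\infty)$. There is a turning point $L^\dagger\in[0,\infty]$ such that $\lambda'<0$ on $(0,L^\dagger)$ and $\lambda'>0$ on $(L^\dagger,\infty)$. Consequently $\Delta=\int_{L^-}^{L^+}\max(-\lambda',0)$, and*

$$\Delta=0\iff L^-=L^+\ \text{ or }\ \mathcal V'(L^-)\ge\lambda(L^-).\tag{2}$$

*Proof.* Different needs have different optimal schedules, so $\mathcal V$ is strictly convex. For $L>0$, the optimal schedule has a slot with $\ell_t>\ell_{0,t}$. For small $|u|$, changing only this slot gives

$$\mathcal V(L+u)\le\mathcal V(L)+E_t(\ell_t+u)-E_t(\ell_t).$$

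By convexity, $\mathcal V$ is then differentiable at $L$, with $\mathcal V'(L)=E_t'(\ell_t)$. A differentiable convex function is $C^1$.

The sign of $\lambda'$ is that of $\psi(L)=(L+A)\mathcal V'(L)-\mathcal V(L)$. For $L<L'$,

$$\psi(L')-\psi(L)=(L+A)\big[\mathcal V'(L')-\mathcal V'(L)\big]+\big[(L'-L)\mathcal V'(L')-\mathcal V(L')+\mathcal V(L)\big]>0 .$$

Thus $\psi$ is strictly increasing, and the claims follow. ∎

The hypothesis of [1] is $L^\dagger=0$, whereas $L^\dagger\le L^-$ is enough for $\Delta=0$. The next proposition turns this into a condition on EV penetration.

**Proposition 2.** *Let $E_t(\ell)=\eta\ell^2$ for all $t$. Let $\hat\ell=\max_t\ell_{0,t}$, and let $\rho=T\hat\ell/A$ be the peak-to-average ratio. Then $\Delta=0$ whenever $L^-\ge(\sqrt\rho-1)A$.*

*Proof.* For $L>0$, the optimal loads are $\max(\nu,\ell_{0,t})$ for some water level $\nu>0$, and $\mathcal V'(L)=2\eta\nu$. Hence

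$$\psi(L)/\eta=T\nu^2-\sum_t(\ell_{0,t}-\nu)_+^2 .$$

Suppose $\psi(L)<0$. Then $\nu<\hat\ell$, and $(\ell-\nu)_+\le(1-\nu/\hat\ell)\ell$ on $[0,\hat\ell]$. It follows that $T\nu^2<(\hat\ell-\nu)^2A/\hat\ell$, that is, $\nu<\hat\ell/(1+\sqrt\rho)$. Therefore

$$L=T\nu+\sum_t(\ell_{0,t}-\nu)_+-A\le T\nu(1-1/\rho)<(\sqrt\rho-1)A .$$

So $L^\dagger\le(\sqrt\rho-1)A$. ∎

Note that this condition allows arbitrarily deep valleys in the load. In contrast, a single slot with zero load violates the hypothesis of [1].

## IV. Equilibrium routing with a nonmonotone energy cost

**Definition 1.** A feasible flow is a WE if $c_{r,s}\le c_{r',s}$ whenever $r,r'$ belong to the same O-D pair and $f_{r,s}>0$. Its *state* is $((x_a)_a,\mathbf L)$. The number of distinct WE states, possibly infinite, is $N(\boldsymbol\theta)$. The WE is called *unique* if $N(\boldsymbol\theta)=1$.

The state determines all path costs. Class flows need not be unique even for an increasing price: on two identical parallel arcs, every flow with equal totals is a WE. We therefore read [1, Prop. 4] as a statement about states, which is the notion of uniqueness used in [2].

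### A. Reduction to the charging needs

Following [17] and [1], define

$$\mathcal B_0=\tau\sum_a\int_0^{x_a}d_a+\sum_{a,s}t_{a,s}x_{a,s}+m_g\lambda_g\sum_al_ax_{a,g},\qquad \mathcal B=\mathcal B_0+\sum_j\int_{L_j^-}^{L_j}(\lambda_j+\theta_j).$$

Let $R(\mathbf L)$ be the minimum of $\mathcal B_0$ over feasible flows with needs $\mathbf L$, with $R=+\infty$ outside $Q$. The function $R$ is convex, and it is lower semicontinuous by compactness. Write $\boldsymbol\lambda(\mathbf L)=(\lambda_j(L_j))_j$. A *response* to a vector $\mathbf p$ is an equilibrium of the game in which the charging prices are frozen at $\mathbf p$.

**Proposition 3.** *Local minimizers of $\mathcal B$ are WE, so a WE exists. A vector $\mathbf L$ is the need vector of a WE if and only if*

$$-\boldsymbol\lambda(\mathbf L)-\boldsymbol\theta\in\partial R(\mathbf L).\tag{3}$$

*All WE with the same $\mathbf L$ have the same state and the same value of $\mathcal B$.*

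*Proof.* The partial derivatives of $\mathcal B$ are the costs (1). This gives the first claim, as in [1, Prop. 3].

Similarly, the responses to $\mathbf p$ are the minimizers of the convex function $\mathcal B_0+\mathbf p\cdot\mathbf L$. These are the flows that attain $R(\mathbf L)$ at some $\mathbf L$ with $-\mathbf p\in\partial R(\mathbf L)$. A WE is a response to its own prices, which gives (3).

Two flows attaining $R(\mathbf L)$ have the same value of $\mathcal B$. They also have the same total arc flows, since otherwise their midpoint would have a smaller $\mathcal B_0$. ∎

Thus $N(\boldsymbol\theta)$ is the number of solutions of (3).

### B. Uniqueness for all tolls

**Proposition 4.** *Fix the network, the demands and the charging problems.*

*(i) If $\Delta_j=0$ for all $j$, the WE is unique for all tolls and offsets.*

*(ii) If $X_g>0$ and $\Delta_j>0$ for some $j$, then for every offset vector there are nonnegative class-dependent tolls under which the WE is not unique.*

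*Proof.* (i) This is the usual monotonicity argument. If $\mathbf L$ and $\mathbf L'$ solve (3), the monotonicity of $\partial R$ gives

$$\sum_j\big(\lambda_j(L_j)-\lambda_j(L_j')\big)(L_j-L_j')\le0 .$$

By Prop. 1, each $\lambda_j$ is strictly increasing on its feasible range, so $\mathbf L=\mathbf L'$.

(ii) Call a path *minimal* if it has the least length in its O-D pair. Since $\Delta_j>0$, some path $r^\circ$ is not minimal.

We first find positive arc weights under which a minimal and a nonminimal path tie. Let $\gamma^1_a=1$ on $r^\circ$ and $\gamma^1_a=|\mathcal A|$ elsewhere, so that $r^\circ$ is $\gamma^1$-shortest. Put $\gamma^u_a=(1-u)l_a+u\gamma^1_a$. Consider the set of $u\in[0,1]$ for which some nonminimal path is $\gamma^u$-shortest in its pair. This set is closed, contains $1$ and excludes $0$. Let $\gamma$ be the weight vector at its least element.

By continuity from smaller $u$, each pair $k$ has a minimal path $r_k$ that is $\gamma$-shortest. Some pair $k_0$ also has a nonminimal $\gamma$-shortest path $r'$.

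Let $\bar{\mathbf f}$ send all vehicles along the paths $r_k$, except that half of the GV of pair $k_0$ use $r'$. Its needs are the lower ends of the feasible ranges. Denote its total flows and unit prices by $\bar x_a$ and $\bar p_s$, and set

$$t_{a,s}=C\gamma_a-\tau d_a(\bar x_a)-l_am_s\bar p_s .$$

These tolls are nonnegative for large $C$. At $\bar{\mathbf f}$, arc $a$ costs $C\gamma_a$ to every class, so $\bar{\mathbf f}$ is a WE.

Now move a mass $\xi$ of fleet $j$ from $r_{k_0}$ to $r'$, and the same mass of GV from $r'$ to $r_{k_0}$. Total arc flows do not change. Since $L_j^-<L_j^\dagger$, for small $\xi>0$ we have

$$\frac{d\mathcal B}{d\xi}=m_j(l_{r'}-l_{r_{k_0}})\big(\lambda_j(L_j)-\lambda_j(L_j^-)\big)<0 .$$

A global minimizer of $\mathcal B$ is therefore a WE with a smaller value than $\bar{\mathbf f}$. By Prop. 3, its need vector is different. ∎

By (2), as soon as some pair has paths of different lengths, the criterion reads $\mathcal V_j'(L_j^-)\ge\lambda_j(L_j^-)$ for all $j$. In words, marginal cost must be at least average cost when all EV take shortest paths.

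### C. Number of equilibria

When a price does drop, the size of the drop limits the failure of uniqueness.

**Proposition 5.** *For any network, tolls and charging problems, $N(\boldsymbol\theta)$ is finite and odd for almost every $\boldsymbol\theta$. For every compact set $\Theta\subset\mathbb R^J$,*

$$\int_\Theta N(\boldsymbol\theta)\,d\boldsymbol\theta\ \le\ \operatorname{vol}\Big(\Theta+\prod_j[-\Delta_j,\Delta_j]\Big).\tag{4}$$

*In particular, if the offsets are independent and uniform on intervals of lengths $w_j>0$, then*

$$\mathbb E[N]\le\prod_j\Big(1+\frac{2\Delta_j}{w_j}\Big),\qquad \mathbb P(N>1)\le\frac12\bigg[\prod_j\Big(1+\frac{2\Delta_j}{w_j}\Big)-1\bigg].\tag{5}$$

*For $J=1$, the set of offsets at which the WE is not unique has Lebesgue measure at most $\Delta_1$.*

The proof uses two classical facts.

- *Proximal map* [11]. The map $P(\mathbf z)=\arg\min_{\mathbf L}\{R(\mathbf L)+\frac12\|\mathbf L-\mathbf z\|^2\}$ is 1-Lipschitz and is the gradient of a convex function. Moreover, $P(\mathbf z)=\mathbf L$ if and only if $\mathbf z-\mathbf L\in\partial R(\mathbf L)$.
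- *Area formula* [18, Ch. 3]. A Lipschitz map $\Phi:\mathbb R^J\to\mathbb R^J$ is differentiable almost everywhere. For measurable $\Omega$, it satisfies $\int_\Omega|\det D\Phi|=\int\#(\Omega\cap\Phi^{-1}(\mathbf y))\,d\mathbf y$.

*Proof.* We compare the game with one whose prices are increasing. Define the reflected prices

$$\hat\lambda_j(L)=\lambda_j(L)+2\int_{L_j^-}^{L}\max(-\lambda_j',0).$$

Then $\hat\lambda_j'=|\lambda_j'|$, so $\hat\lambda_j$ is strictly increasing by Prop. 1. Set

$$\Phi(\mathbf z)=\mathbf z-P(\mathbf z)+\boldsymbol\lambda(P(\mathbf z)),\qquad \Psi(\mathbf z)=\mathbf z-P(\mathbf z)+\hat{\boldsymbol\lambda}(P(\mathbf z)).$$

Since $P$ takes values in $Q$, both maps are Lipschitz, and

$$\Psi(\mathbf z)-\Phi(\mathbf z)\in\prod_j[0,2\Delta_j].\tag{6}$$

*Step 1: preimages.* The map $P$ is a bijection from $\Phi^{-1}(-\boldsymbol\theta)$ onto the solutions of (3), with inverse $\mathbf L\mapsto\mathbf L-\boldsymbol\lambda(\mathbf L)-\boldsymbol\theta$. Thus $N(\boldsymbol\theta)=\#\Phi^{-1}(-\boldsymbol\theta)$. The same correspondence holds for $\Psi$ and the reflected prices. The argument of Prop. 4(i) then shows that $\Psi$ is injective.

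*Step 2: Jacobians.* For almost every $\mathbf z$, the matrix $M=DP(\mathbf z)$ exists, is symmetric and satisfies $0\preceq M\preceq I$. With $\Lambda=\operatorname{diag}(\lambda_j'(P_j(\mathbf z)))$,

$$D\Phi=I-M+\Lambda M,\qquad D\Psi=I-M+|\Lambda|M .$$

If $M$ is invertible, then $S=M^{-1}-I$ is positive semidefinite, and

$$\det D\Phi=\det M\,\det(S+\Lambda)=\det M\sum_{\mathcal J\subseteq\{1,\dots,J\}}\det S_{\mathcal J^c}\prod_{j\in\mathcal J}\Lambda_{jj}.$$

The principal minors $\det S_{\mathcal J^c}$ are nonnegative, the empty one being $1$. The same expansion holds for $\det D\Psi$ with $|\Lambda_{jj}|$ in place of $\Lambda_{jj}$. Hence

$$|\det D\Phi|\le\det D\Psi .$$

For singular $M$, apply this matrix inequality to $(1-u)M+uI$ and let $u\downarrow0$.

*Step 3: integration.* Let $\Omega=\Phi^{-1}(-\Theta)$. The area formula, the first two steps and (6) give

$$\int_\Theta N=\int_\Omega|\det D\Phi|\le\int_\Omega\det D\Psi=\operatorname{vol}\Psi(\Omega)\le\operatorname{vol}\Big(-\Theta+\prod_j[0,2\Delta_j]\Big).$$

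After a reflection and a translation, this is (4). In particular, $N$ is finite almost everywhere.

*Step 4: parity.* By the area formula, the points where $D\Phi$ is undefined or singular have a null image. So for almost every $\boldsymbol\theta$, each of the finitely many preimages of $-\boldsymbol\theta$ has local Brouwer degree $\pm1$. Since $\Phi(\mathbf z)-\mathbf z$ is bounded, the degree on a large ball is $1$. The local degrees thus sum to $1$, and $N(\boldsymbol\theta)$ is odd.

It follows that $\mathbf 1_{\{N>1\}}\le(N-1)/2$ almost everywhere. Taking $\Theta$ to be a box gives (5). For $J=1$, every bounded interval contains a measure at most $\Delta_1$ of offsets with $N>1$, so the same holds for $\mathbb R$. ∎

The next proposition shows that (4) cannot be improved, for any number of fleets and any load profiles.

**Proposition 6.** *Consider two toll-free parallel BPR arcs with lengths $l_1<l_2$. Suppose that $X_g\ge1/2$ and that GV are indifferent between the arcs when $x_1=x_2=1/2$. Then, whatever the charging problems, (4) is an equality for all sufficiently large boxes $\Theta$ centered at the origin. For $J=1$, the offsets with $N>1$ have measure exactly $\Delta_1$.*

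*Proof.* With $\kappa_j=m_g\lambda_g/m_j$,

$$\mathcal B_0=\sum_a\Big(\tau\int_0^{x_a}d_a+m_g\lambda_gl_ax_a\Big)-\sum_j\kappa_jL_j .$$

The first sum is least at $x_1=x_2=1/2$. As the total EV mass is at most $1/2$, the GV can complete any EV flows to these totals. So $R(\mathbf L)=\text{const}-\sum_j\kappa_jL_j$ on $Q$.

Condition (3) now splits into one condition per fleet. The quantity $\lambda_j(L_j)+\theta_j-\kappa_j$ must be nonnegative if $L_j=L_j^-$, nonpositive if $L_j=L_j^+$, and zero otherwise. There is always a solution.

If $\min_{[L_j^-,L_j^+]}\lambda_j<\kappa_j-\theta_j<\lambda_j(L_j^-)$, there are three solutions: $L_j^-$, a point on the decreasing branch, and either a point on the increasing branch or $L_j^+$. These offsets form an interval of length $\Delta_j$. For a box with sides of lengths $w_j$ containing these intervals, $\int_\Theta N\ge\prod_j(w_j+2\Delta_j)$. Prop. 5 gives the matching upper bounds. ∎

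### D. Uniqueness for given tolls

Prop. 4 concerns all tolls at once, and Prop. 5 is an average over offsets. We now show that a single instance can behave much worse. From here on there is one fleet, with price $\lambda$, and all tolls and offsets are zero.

The construction starts with a minimum-cost flow problem whose marginal costs list signed sums. Let $q\ge1$, let $n_1,\dots,n_q$ be nonnegative integers, and put

$$\varepsilon=\frac1{32(1+\sum_in_i)},\qquad v_i=8\varepsilon n_i,\qquad Y=2^{q+1}.$$

Thus $\sum_iv_i<1/4$.

The gadgets of [15] are defined recursively. The gadget $H_0$ is a single arc $(\mathsf s_0,\mathsf t_0)$ with capacity $1$ and cost $0$. The gadget $H_i(\mathbf v)$ adds to $H_{i-1}(\mathbf v)$ two nodes $\mathsf s_i,\mathsf t_i$ and four arcs of capacity $2^{i-1}$:

- $(\mathsf s_i,\mathsf s_{i-1})$ and $(\mathsf t_{i-1},\mathsf t_i)$, each of cost $v_i/2$;
- $(\mathsf s_i,\mathsf t_{i-1})$ and $(\mathsf s_{i-1},\mathsf t_i)$, each of cost $(2^i-1-v_i)/2$.

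Let $H$ consist of $H_q(\mathbf v)$ and $H_q(-\mathbf v)$, sharing only $\mathsf s_q$ and $\mathsf t_q$, together with a return arc $e^*=(\mathsf t_q,\mathsf s_q)$ of capacity $Y$ and cost $1-4\varepsilon$. For $y\in[0,Y]$, let $\varphi(y)$ be the least cost of a circulation with flow $y$ on $e^*$. The next statement is essentially [15, Lemma 1], and a proof is included for completeness.

**Proposition 7.** *The $2^q$ signed sums $\sum_i\pm v_i$ can be listed as $\sigma_0,\dots,\sigma_{2^q-1}$ so that*

$$\varphi'=\begin{cases}j+1-4\varepsilon-|\sigma_j|&\text{on }(2j,2j+1),\\ j+1-4\varepsilon+|\sigma_j|&\text{on }(2j+1,2j+2).\end{cases}\tag{7}$$

*Proof.* Let $\varphi_i(y)$ be the least cost of a flow of value $y$ through $H_i(\mathbf v)$. We show by induction that its slope on $(j,j+1)$ is $j$ plus a signed sum of $v_1,\dots,v_i$, each sign pattern occurring once. This is clear for $i=0$.

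Let $u=2^{i-1}$, and let $z$ be the flow through $H_{i-1}$. The first pair of new arcs carries $y+z$ in total, and the second pair carries $y-z$. The feasible values are $0\le z\le\min(y,2u-y)$, and the cost is

$$(u-\tfrac12)y+\varphi_{i-1}(z)-(u-\tfrac12-v_i)z .$$

By induction this decreases in $z$, so $z=\min(y,2u-y)$. Hence $\varphi_i'(y)=v_i+\varphi_{i-1}'(y)$ for $y<u$, and $\varphi_i'(y)=2u-1-v_i-\varphi_{i-1}'(2u-y)$ for $y>u$. This completes the induction.

The same argument applies to $-\mathbf v$, so the two gadgets have slopes $j+\sigma_j$ and $j-\sigma_j$. Placing them in parallel merges these slopes in increasing order. The return arc adds $1-4\varepsilon$. ∎

Roads have no hard capacities, so $H$ must be converted. We use the standard reduction to a transportation problem [19], and enforce its supplies and demands through congestion.

Let $u_e$ and $c_e$ be the capacities and costs in $H$, and put

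$$U=\sum_eu_e=10\cdot2^q-6,\qquad K=(14U^4/\varepsilon^2)^2 .$$

The single-class routing game $\Gamma(\mu)$ has demand $U$ from a node $o$ to a node $o'$. Its other nodes are the arcs $e$ and the nodes $\mathsf w$ of $H$. It has two kinds of arcs.

- The *outer arcs* are $(o,e)$, with target $b=u_e$, and $(\mathsf w,o')$, with target $b\ge1$ equal to the total capacity leaving $\mathsf w$ in $H$. An outer arc with flow $x$ costs $K(x/b)^\beta$.
- The *middle arcs* are $(e,\operatorname{head}e)$, with constant cost $c_e$, and $(e,\operatorname{tail}e)$, with constant cost $0$. Each also has a congestion cost $K^{-1}(x/U)^\beta$.

The constant cost of the *special arc* $(e^*,\operatorname{head}e^*)$ is reduced by $\mu$, and its flow is denoted by $y$. Every path has three arcs. There are $12q+5$ outer arcs and $16q+6$ middle arcs, and both numbers are at most $2U$.

**Proposition 8.** *Let $0\le\mu\le U$ and $\bar y\in[0,Y]$. At every equilibrium of $\Gamma(\mu)$:*

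*(i) if $\varphi'\ge\mu+\varepsilon$ almost everywhere on $(\bar y,Y)$, then $y\le\bar y+\varepsilon$;*

*(ii) if $\varphi'\le\mu-\varepsilon$ almost everywhere on $(0,\bar y)$, then $y\ge\bar y-\varepsilon$.*

*Proof.* Let $\mathbf c$ be the vector of constant costs on the middle arcs, including the reduction by $\mu$. Its entries are at most $U$ in absolute value.

Call a flow *exact* if every outer arc meets its target. Reading the flow on $(e,\operatorname{head}e)$ as the flow on $e$ identifies exact flows with feasible circulations of $H$. So the least value of $\mathbf c\cdot\mathbf x$ over exact flows with a given $y$ is $\varphi(y)-\mu y$.

Let $\mathbf x^0$ minimize $\mathbf c\cdot\mathbf x$ over all exact flows, and let $\mathbf x$ be an equilibrium. At the equilibrium arc costs, $\mathbf x$ costs no more than $\mathbf x^0$. We also have

$$\sum_{\rm outer}(x_a-b_a)=0,\qquad \big((x/b)^\beta-1\big)(x-b)\ge(x-b)^2/U .$$

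Together these give

$$\frac KU\sum_{\rm outer}(x_a-b_a)^2+\mathbf c\cdot(\mathbf x-\mathbf x^0)\le\frac UK .\tag{8}$$

Since $|\mathbf c\cdot(\mathbf x-\mathbf x^0)|\le2U^2$, the sum of squares is at most $3U^3/K$. By the Cauchy–Schwarz inequality,

$$\sum_{\rm outer}|x_a-b_a|\le\delta:=3U^2/\sqrt K\le\varepsilon/2 .$$

On the middle arcs, decompose $\mathbf x^0-\mathbf x$ into paths and cycles that agree with it in sign. The paths have total value at most $\delta$. Adding only the paths to $\mathbf x$ gives an exact flow $\tilde{\mathbf x}\ge0$ within $\delta$ of $\mathbf x$ on each middle arc. By (8),

$$\mathbf c\cdot(\tilde{\mathbf x}-\mathbf x^0)\le U/K+2U^2\delta\le7U^4/\sqrt K=\varepsilon^2/2 .$$

Thus its special flow $\tilde y$ minimizes $\varphi(y)-\mu y$ up to $\varepsilon^2/2$. In case (i), this forces $\tilde y\le\bar y+\varepsilon/2$. In case (ii), it forces $\tilde y\ge\bar y-\varepsilon/2$. Finally, $|y-\tilde y|\le\varepsilon/2$. ∎

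It remains to make the charging price play the role of $\mu$. Fix any charging problem with $L^\dagger>0$, any shares $X_1,X_g>0$, and any parameters $m_1,m_g,\lambda_g,\tau,\alpha,\beta$. Let $\kappa=m_g\lambda_g/m_1$. Fix

$$0<\underline L<\overline L<L^\dagger\quad\text{with}\quad\kappa\notin\lambda([\underline L,\overline L]).$$

Such values exist, and can be taken rational, because $\lambda$ is strictly decreasing on $(0,L^\dagger)$.

**Proposition 9.** *Let $Z$ be the number of sign patterns with $\sum_i\pm n_i=0$. There is an acyclic toll-free BPR network with one O-D pair and $28q+14$ arcs such that:*

*(i) $\underline L$ is an equilibrium need, and it is the only one if $Z=0$;*

*(ii) at least $Z$ distinct needs larger than $\overline L$ are needs of local minimizers of $\mathcal B$.*

*In particular, $n_1=\dots=n_q=0$ gives more than $2^q$ WE states.*

*Suppose in addition that $E_t(\ell)=\eta_t\ell^2$, that the fixed data are rational and that $\beta$ is an integer. Then deciding uniqueness of the WE is coNP-hard, where the input is a network with rational lengths and rational coefficients for its BPR polynomials.*

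*Proof.* We first change units. Divide flows by $X_1$, multiply lengths by $m_1X_1$, and multiply costs by $X_1$. The EV mass becomes $1$, and $L$ is the sum over arcs of length times EV flow. One unit of length costs $p=\lambda(L)$ to an EV and $\kappa$ to a GV. By the choice of $d_a^0$ and $C_a$, the time cost of an arc at flow $\xi$ can be any function $a_0+a_1\xi^\beta$ with $a_0,a_1>0$.

*Step 1: the network.* Put $\bar p=\lambda(\overline L)$ and $\zeta=-\lambda'(\overline L)>0$. Choose constants $L_b$ and $p_b$ as follows.

- If $\kappa>\lambda(\underline L)$, take $0<L_b<\underline L$ and $\lambda(L_b)<p_b<\kappa$.
- If $\kappa<\lambda(\overline L)$, take $\overline L<L_b<L^\dagger$ and $\kappa<p_b<\lambda(L_b)$.

Let $c_0$ be a large constant and $h>0$ a small parameter. Define

$$\mu(p)=\frac{\bar p-p}{2\zeta h},\qquad \chi(p)=4c_0+\min\big\{(\overline L-\underline L)\bar p+p\underline L,\ p\overline L\big\}.$$

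The origin is $o$, and the network has three parts.

1. A copy of $\Gamma$ joins $o$ to $o'$. Each of its arcs has length $\underline L/6$. Its time cost is $c_0$ plus $2\zeta h^2U$ times its cost in $\Gamma(0)$ at flow $U\xi$. On the special arc, the length is increased by $hU$ and the time cost is decreased by $hU\bar p$.
2. Two arcs join $o'$ to the destination. The *short arc* has length $\underline L/2$ and time cost $c_0+(\overline L-\underline L)(\bar p-\zeta h)+h^2\xi^\beta$. The *long arc* has length $\overline L-\underline L/2$ and time cost $c_0+h^2\xi^\beta$.
3. A *bypass* joins $o$ to the destination. It has length $L_b$ and time cost $\chi(p_b)-p_bL_b+h^2\xi^\beta$.

For small $h$, all coefficients are positive and all feasible needs lie in $(0,L^\dagger)$, where $\lambda$ decreases.

*Step 2: responses.* Consider responses to prices $p=\lambda(L)$ with $L$ feasible. For small $h$, the following four properties hold.

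**(a)** *All GV use the bypass, and no EV does.* As $h\to0$, the cheapest cost among the other paths tends to $\chi(p)$, and the bypass cost tends to $\chi(p_b)+(p-p_b)L_b$. The convergence is uniform over feasible flows and bounded $p$. The second limit minus the first vanishes at $p_b$. It is strictly decreasing if $L_b<\underline L$, and strictly increasing if $L_b>\overline L$. In both cases it is negative at $\kappa$, and it is at least a positive constant at all the EV prices considered.

For an EV, the two changes made to the special arc add $hU(p-\bar p)=-2\zeta h^2U\mu(p)$ to its cost. So the EV flows in the first part, multiplied by $U$, form an equilibrium of $\Gamma(\mu(p))$. If $y$ is its special flow and $\omega\in[0,1]$ is the flow on the long arc, the need of the response is

$$\underline L+\omega(\overline L-\underline L)+hy .\tag{9}$$

**(b)** *If $\mu(p)\le1/4$ then $\omega=0$, and if $\mu(p)\ge3/4$ then $\omega=1$.* Indeed, the cost of the long arc minus that of the short arc is within $h^2$ of $(\overline L-\underline L)\zeta h(1-2\mu(p))$.

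**(c)** *For $0\le y\le U$, we have $|\mu(\lambda(\overline L+hy))-y/2|\le\varepsilon$.* This follows from the differentiability of $\lambda$ at $\overline L$.

**(d)** *If $p\ge\lambda(\underline L+hU)$, then $y=0$.* For such prices, $-\mu(p)$ is at least a positive constant divided by $h$. In $\Gamma(\mu(p))$, a path through the special arc costs at least $-\mu(p)$. A path through an arc $(e,\operatorname{tail}e)$ costs at most $2KU^\beta+1$.

*Step 3: proof of (i).* By (b), (d) and (9), every response to $\lambda(\underline L)$ has need $\underline L$. So $\underline L$ is an equilibrium need.

Now take any WE, with need $L$ and $\mu=\mu(\lambda(L))$. If $\mu\le1/4$, then (b) gives $L\le\underline L+hU$, and (d) gives $L=\underline L$.

Suppose that $\mu>1/4$ and $Z=0$. Since $L\le\overline L+hy$ and $\lambda$ decreases, (c) gives

$$\mu\le y/2+\varepsilon\le U .$$

All $|\sigma_j|$ lie in $[8\varepsilon,1/4)$, so (7) gives $\varphi'(z)\ge z/2+4\varepsilon$ almost everywhere. Apply Prop. 8(i) with $\bar y=\min(Y,2\mu-4\varepsilon)$. It yields $y\le2\mu-3\varepsilon\le y-\varepsilon$, a contradiction.

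*Step 4: proof of (ii).* Let $\sigma_j=0$, and put

$$L'=\overline L+h(2j+2-4\varepsilon),\qquad L''=\overline L+h(2j+2+4\varepsilon).$$

At both prices $\lambda(L')$ and $\lambda(L'')$, (c) gives $|\mu-(j+1)|\le3\varepsilon$. Hence $\omega=1$ by (b). By (7), both parts of Prop. 8 apply with $\bar y=2j+2$, so $|y-(2j+2)|\le\varepsilon$. Every response to either price thus has its need strictly between $L'$ and $L''$.

The needs of the responses to $p$ are the minimizers of the convex function $R(L)+pL$. Therefore $R(L)+\int^L\lambda$ has a negative right derivative at $L'$ and a positive left derivative at $L''$. Its minimum over $[L',L'']$ is interior, and a flow attaining $R$ there is a local minimizer of $\mathcal B$. The intervals for different $j$ are disjoint, which proves (ii).

*Step 5: size of the instance.* Under the additional assumptions, $\mathcal V$ is $C^1$ and piecewise quadratic with rational coefficients [1, Prop. 1]. So $\bar p$ and $\zeta$ are rational, and $\lambda'$ is locally Lipschitz. Take $L_b,p_b,c_0$ rational.

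The error in (a) is $O(hU+h^2KU^{\beta+1})$, and the error in (c) is $O(hU^2)$. All requirements are therefore met by $h=c_1/(KU^{\beta+1})$, where the rational constant $c_1>0$ depends only on the fixed data. The network can thus be written down in time polynomial in the binary length of $n_1,\dots,n_q$.

Its WE is unique if and only if $Z=0$. Deciding whether $Z>0$ is the NP-complete problem PARTITION [20]. ∎

Note that the exponentially many needs in (ii) are very close to one another. Each of them, however, differs from the equilibrium need $\underline L$ by more than the fixed amount $\overline L-\underline L$. The hardness is in the weak sense, since the reduction uses numbers of polynomial bit length.

## V. Numerical results

The bounds can be evaluated in closed form on the three-road network of [1], whose lengths are $30$, $15\pi$ and $15\pi$ km. With unit total demand, $X_1=0.5$ and $m_1=0.2$ kWh/km, the feasible needs run from $3$ to $4.71$ kWh.

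Take $T=2$ and $E_t(\ell)=0.01\,\ell^2$ euros. The load profiles below are illustrative, with $\ell_{0,1}\le\ell_{0,2}$ and a total of $42$ kWh. The formula for $\psi$ in the proof of Prop. 2 gives

$$L^\dagger=\big((\sqrt2-1)\ell_{0,2}-\ell_{0,1}\big)_+ .$$

The hypothesis of [1] requires $\ell_{0,1}$ to be at least about $12.30$ kWh. By Prop. 4, the exact threshold for uniqueness under all tolls is about $10.18$ kWh.

**Table II.** Guarantees valid for any fixed tolls. Probabilities refer to an offset that is uniform on any interval of 10 cents/kWh.

| Load (kWh) | $L^\dagger$ (kWh) | Hypothesis of [1] | $\Delta$ (cents/kWh) | Uniqueness |
|---|---|---|---|---|
| (17, 25) | 0 | holds | 0 | always |
| (11, 31) | 1.84 | fails | 0 | always |
| (7, 35) | 7.50 | fails | 0.28 | probability $\ge0.97$ |
| (2, 40) | 14.57 | fails | 0.89 | probability $\ge0.91$ |

In the last two rows, the price decreases over the whole feasible range. Even so, the offsets that produce several equilibria occupy less than one cent per kWh.

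## VI. Conclusion

Uniqueness in the charging-and-driving game is governed by the drop of the price over the feasible charging needs. When GV are present, a zero drop for each fleet is equivalent to uniqueness under all class-dependent tolls. Positive drops give a sharp bound on the number of equilibria averaged over price offsets, independently of the size of the network. For a single instance, any failure of the hypothesis of [1] allows exponentially many equilibria. In the rational quadratic case with an integer BPR exponent, it also makes uniqueness coNP-hard to decide.

One question left open is the best bound on $\mathbb P(N>1)$ for several fleets. The bound in (5) is attained for one fleet. For more fleets, the network of Prop. 6 gives $1-\prod_j(1-\Delta_j/w_j)$, which matches it only to first order in the ratios $\Delta_j/w_j$.
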